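# AgeWeight: Minimax Rates for Personalized Decentralized Optimization with Data-Dependent Wake-Ups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax mean squared error of decentralized multi-step Model-Agnostic Meta-Learning (MAML). Each of $n$ agents wakes up at least once every $\Gamma\ge2$ rounds, and data that arrive while it sleeps are lost. The losses are smooth and strongly convex, with Lipschitz Hessians and gradients bounded on a ball. Personalization takes $u$ steps of size $\mathcal O(1/u)$ on batches of size $b$, and the horizon $T$ exceeds a network-dependent threshold.

If wake-ups are independent of the current data, the $\Gamma/(nT)$ guarantee of PARS-Push can be improved by a factor of order $(u+1)b$, and by no more. If they may depend on the current data, at any fixed positive strength, then $\Gamma$ moves into the exponent and the optimal rate is $(nT)^{-2/(\Gamma+1)}+T^{-2/(\Gamma-1)}$. The second term, which additional agents cannot reduce, is absent for homogeneous data. If wake-ups may also depend on the next round's data, no algorithm is consistent.

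## 1. Introduction

In personalized decentralized learning, agents with data distributions $p_1,\dots,p_n$ look for a shared initialization

$$\mathbf z^{*}=\arg\min_{\mathbf z\in\mathcal Z}F^{(u)}(\mathbf z):=\frac1n\sum_{i=1}^nF_i^{(u)}(\mathbf z).\tag{1}$$

Here $\mathcal Z\subset\mathbb R^d$ is a closed ball, and $F_i^{(u)}(\mathbf z)$ is the expected loss of agent $i$ after $u$ stochastic gradient steps from $\mathbf z$ (Finn et al., 2017; Fallah et al., 2021a).

Toghani et al. (2022) proposed PARS-Push for this objective on directed networks with delays, message losses and idle agents. Their network model asks only that each agent wake up once every $\Gamma$ rounds. Building on Spiridonoff et al. (2020), they obtain an error of order $\Gamma/(nT)$ for strongly convex losses. Asynchrony thus costs a constant factor, and heterogeneous agents enjoy a linear speed-up.

This guarantee also uses the fact that an agent receives fresh samples after it wakes up. For a phone or a sensor reading a stream, however, the conditions that put the device to sleep may be correlated with the data that it misses. We ask how far the guarantee can be improved in its own model, and how much of it survives such correlation.

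Tight bounds for asynchronous optimization are known when computation times do not depend on the samples (Tyurin, 2025). Dahan et al. (2026) study data-dependent delays, where a gradient arrives late rather than never. Data-dependent loss of samples is known in statistics as missingness not at random. With independent missingness and nonparametric distributions, it leaves an error that does not vanish (Ma et al., 2024). A bound on the length of a sleep changes this. The case $\Gamma=2$ is the two-thinning model of Dwivedi et al. (2019), who use it to reduce discrepancy, and it is related to the resetting attacks of Mahloujifar et al. (2018). To our knowledge, the minimax rate for a learner who knows which rounds it missed has not been published for any $\Gamma\ge2$.

Our contributions are the following.

- For strongly convex losses, a small personalization stepsize and sufficiently large $T$ (Assumptions 1–3 and Theorem 1), the minimax error is within universal constants of
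$$\frac{G^2}{\mu^2(u+1)b}\left[\frac{\Gamma}{nT}+\frac{\varepsilon^2}{(1+\varepsilon^2nT)^{2/(\Gamma+1)}}+\frac{\varepsilon^2}{T^{2/(\Gamma-1)}}\right].\tag{2}$$
Here $G$ bounds the gradients, $\mu$ is the strong convexity constant, and $\varepsilon\in[0,1]$ measures the dependence of wake-ups on the current data. The sampling model of PARS-Push is $\varepsilon=0$. The last term disappears for homogeneous data.
- We attain (2) by weighting each batch geometrically in the length of the preceding sleep. PARS-Push can converge to a wrong point for every $\varepsilon>0$.
- For $\varepsilon>0$ and $\Gamma\ge4$, no algorithm has a worst-case $T^{-1/2}$ stationarity rate on smooth losses. If wake-ups can look one round ahead, the worst-case error does not vanish at all.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the bounds, Section 5 works out PARS-Push on an example, and Section 6 concludes. All proofs are in the appendices.

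## 2. Problem Setup

**Multi-Step Personalization:** Let $u,b\ge1$ and $B:=(u+1)b$. The data of one round form a tuple $\vartheta=(\mathcal D_0,\dots,\mathcal D_u)$ of batches of size $b$. With $\tilde f(\mathbf z,\mathcal D):=\frac1b\sum_{\xi\in\mathcal D}\ell(\mathbf z,\xi)$, set

$$\mathbf w^{(0)}=\mathbf z,\qquad \mathbf w^{(j+1)}=\mathbf w^{(j)}-\alpha\nabla\tilde f(\mathbf w^{(j)},\mathcal D_j),\qquad \tilde F(\mathbf z,\vartheta):=\tilde f(\mathbf w^{(u)},\mathcal D_u).$$

Then $F_i^{(u)}(\mathbf z)=\mathbb E\,\tilde F(\mathbf z,\vartheta)$ for $\vartheta\sim p_i^{\otimes B}$.

**Network Model:** Let $\tau_i(t)\in\{0,1\}$ indicate that agent $i$ is awake in round $t$, with $\tau_i(0):=1$. Its *age* is $s_i(t):=t-\max\{t'<t:\tau_i(t')=1\}$.

**Assumption 1** (Spiridonoff et al., 2020). *The directed graph is static and strongly connected, with diameter at most $D$, where $D\ge1$. Delays are at most $\Gamma_d\ge1$, and no link fails more than $\Gamma_f$ times in a row. An agent of age $\Gamma\ge2$ always wakes up.*

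We call a round of age $\Gamma$ *forced*. Information that an agent keeps retransmitting is read by its out-neighbors within $\Gamma_s:=\Gamma(\Gamma_f+1)+\Gamma_d+\Gamma-1$ rounds.

**Wake-Up Model:** In round $t$, data $\vartheta_i^t$ arrive at agent $i$, which sees them only if it is awake. Its *transcript* consists of its wake-up times up to $T$ and the data it has seen.

**Assumption 2.** *Data and wake-ups are adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the pairs $(\vartheta_i^t,\tau_i(t))$ are independent across agents, and $\vartheta_i^t\sim p_i^{\otimes B}$. For some $\varepsilon\in[0,1]$, the propensity $\pi:=\mathbb P(\tau_i(t)=1\mid\mathcal F_{t-1},\vartheta_i^t)$ and its mean $\bar\pi:=\mathbb E[\pi\mid\mathcal F_{t-1}]$ always satisfy*

$$\operatorname{Var}(\pi\mid\mathcal F_{t-1})^{1/2}\le\varepsilon\,\bar\pi(1-\bar\pi).\tag{3}$$

Condition (3) is a mean-square analogue of the sensitivity model of Rosenbaum (1987), in which the data shift the log-odds of waking by about $\varepsilon$. Any schedule independent of the data has $\varepsilon=0$, since it can be included in $\mathcal F_0$. Dependence on past data is unrestricted, and delays and message losses may depend on anything.

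## 3. AgeWeight Algorithm

We first let every batch serve once as the evaluation batch. Let $\bar F(\mathbf z,\vartheta)$ be the average of $\tilde F(\mathbf z,\cdot)$ over the $u+1$ cyclic shifts of $(\mathcal D_0,\dots,\mathcal D_u)$. This is a partial symmetrization in the sense of Hoeffding (1948).

Next, set $N:=\lceil T/2\rceil$ and $K:=\lceil4(L/\mu)\ln(BnT)\rceil$, where $L$ is the smoothness constant. The weight of a round of age $s$ is

$$\omega(s):=\begin{cases}R^{s-1}/N,&R\ge2,\\ s/N,&R<2,\end{cases}\qquad R:=\min\left\{(\varepsilon^2nN)^{\frac1{\Gamma+1}},\,N^{\frac1{\Gamma-1}}\right\}.\tag{4}$$

**Algorithm 1** AgeWeight, at agent $i$

Initialize the credit $c_i=1$, the cost $\hat F_i\equiv0$, an empty table, $k=0$, and $\mathbf z^0$ at the center of $\mathcal Z$. At each wake-up $t\le T$:

1. Set $a:=\min\{\omega(s_i(t)),c_i\}$, then $\hat F_i:=\hat F_i+a\bar F(\cdot,\vartheta_i^t)$ and $c_i:=c_i-a$.
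2. Add all received gradients to the table.
3. While $c_i=0$ and $k<K$:
   - Add $\mathbf g_i^k:=\nabla\hat F_i(\mathbf z^k)$ to the table. If some $\mathbf g_j^k$ is missing, leave the loop.
   - Set $\mathbf z^{k+1}:=\Pi_{\mathcal Z}\big(\mathbf z^k-\frac1{2Ln}\sum_j\mathbf g_j^k\big)$ and $k:=k+1$.
4. Send the table to the out-neighbors.

Output $\mathbf z_i(T):=\mathbf z^k$.

**Role of the Weights:** The agents run projected gradient descent on $\hat F:=\frac1n\sum_i\hat F_i$. A round's weight is determined before its data arrive, so the bias comes from the weight of the missed rounds. PARS-Push uses weights that are essentially linear in the age, for which the missed weight can be comparable to the collected weight. Geometric weights reduce it to $\mathcal O(1/R)$ and inflate the variance by $R^{\Gamma-1}$. The unit credit gives all agents the same total weight, as heterogeneous data require.

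Up-weighting late respondents goes back to Hansen & Hurwitz (1946). Predictable weights that exhaust a fixed budget appear in Hadad et al. (2021).

## 4. Convergence Result

We use the loss conditions of Toghani et al. (2022) with one change. A strongly convex function cannot have a bounded gradient on all of $\mathbb R^d$, so we impose that bound on a ball, as Fallah et al. (2021b) do.

**Assumption 3.** *Each $\ell(\cdot,\xi)$ has an $H$-Lipschitz Hessian with $\mu\mathbf I\preceq\nabla^2\ell\preceq L\mathbf I$, where $\mu>0$. For $\mathbf z\in\mathcal Z$, we have $\|\nabla\ell(\mathbf z,\xi)\|\le G$ and $\mathbf z-\alpha\nabla\ell(\mathbf z,\xi)\in\mathcal Z$. Moreover,*

$$0\le\alpha u\,(L+GH/\mu)\le1/4.\tag{5}$$

This is the order of stepsize in their Lemma 1. Write $\Lambda(T)$ for the bracket in (2) and $\Lambda_0(T)$ for the sum of its first two terms.

◇ **Upper Bounds:** Two lemmas control the effects of symmetrization and weighting.

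**Lemma 1.** *Under Assumption 3, each $\bar F(\cdot,\vartheta)$ is $\frac\mu2$-strongly convex and $2L$-smooth on $\mathcal Z$. For $\mathbf z\in\mathcal Z$ and $\vartheta\sim p_i^{\otimes B}$, the noise $\boldsymbol\zeta:=\nabla\bar F(\mathbf z,\vartheta)-\nabla F_i^{(u)}(\mathbf z)$ satisfies*

$$\mathbb E\boldsymbol\zeta=\mathbf 0,\qquad\|\boldsymbol\zeta\|\le2G,\qquad(\mathbb E\|\boldsymbol\zeta\|^4)^{1/4}\le\sigma:=5G/\sqrt B.$$

**Lemma 2.** *Under Assumptions 1–3, for any integer $N\ge1$ in (4), all credits are spent by round $N+\Gamma-1$. For each fixed $\mathbf z\in\mathcal Z$,*

$$\mathbb E\|\nabla\hat F(\mathbf z)-\nabla F^{(u)}(\mathbf z)\|^2\le98\,\sigma^2\Lambda(N).$$

**Theorem 1 (Upper Bound).** *Let Assumptions 1–3 hold and $T\ge4KD\Gamma_s$. For a universal constant $C$ and every agent $i$, Algorithm 1 satisfies*

$$\mathbb E\|\mathbf z_i(T)-\mathbf z^*\|^2\le C\,\frac{G^2}{\mu^2B}\,\Lambda(T).$$

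*Moreover:*

*(a) If $p_1=\dots=p_n$, a variant satisfies this bound with $\Lambda_0(T)$.*

*(b) If (3) is dropped from Assumption 2, Algorithm 1 run with $\varepsilon=1$ has error at most $CG^2\Lambda(T)/\mu^2$, with $\Lambda$ evaluated at $\varepsilon=1$.*

*(c) A variant that stores no data satisfies the displayed bound with $\Lambda(T/K)$.*

◇ **Lower Bounds:** One scalar loss suffices:

$$\ell(z,\xi)=\frac\mu2(z-\rho\xi)^2,\qquad\xi\in\{\pm1\},\qquad\rho:=\frac G{2\mu},\qquad\mathcal Z=[-\rho,\rho].\tag{6}$$

It satisfies Assumption 3 for all $L\ge\mu$, $H\ge0$ and $\alpha$ obeying (5). An *estimator* is any randomized function of all $n$ transcripts. When links have unit delay and no losses, this covers every algorithm on every graph.

For $h\in(0,1]$, let $P_\pm$ be the law of $B$ independent signs with mean $\pm\delta$, where $\delta:=h/(4\sqrt B)$.

**Lemma 3 (Masking).** *We have $\mathrm{KL}(P_+\|P_-)\le3h^2/16$. There is a law $\nu$, invariant under $\vartheta\mapsto-\vartheta$, such that for every $r\in(0,1]$ with $\varepsilon r\ge h$, the propensities $\pi_\pm:=(1-r)\nu/P_\pm$ lie in $[0,1]$ and satisfy (3) under $P_\pm$.*

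An agent *masked at rate $r$* in this way sleeps with probability $r$. Otherwise it sees data with law $\nu$, whichever sign is true.

**Theorem 2 (Lower Bound).** *Let $n,u,b\ge1$, $T\ge\Gamma\ge2$ and $\varepsilon\in[0,1]$, and let (5) hold. For the loss (6) and every estimator $\hat z$, there are distributions $p_i$ and a schedule satisfying Assumptions 1 and 2 such that*

$$\mathbb E|\hat z-z^*|^2\ge\frac1{2500}\,\frac{G^2}{\mu^2B}\,\Lambda(T).$$

*With $\Lambda_0$ in place of $\Lambda$, the distributions can be taken equal.*

Theorems 1 and 2 establish (2). Under (5), the leading term in Proposition 1 of Toghani et al. (2022) has order $\Gamma G^2/(\mu^2nT)$. (We read its strong convexity constant as squared, as in the theorem of Spiridonoff et al. (2020) from which it is derived.) At $\varepsilon=0$, the best possible improvement is therefore a factor of order $(u+1)b$.

For $\varepsilon>0$, the rate itself changes. At $\Gamma=2$, the value in their experiment, and fixed $\varepsilon$, it is $(nT)^{-2/3}+T^{-2}$. In general, once $\varepsilon^2n\ge T^{2/(\Gamma-1)}$, further heterogeneous agents reduce the $\varepsilon$-dependent part of (2) by at most a factor of two. By Theorem 1(b), for fixed $B$, unrestricted dependence on the current data has the same rate as $\varepsilon=1$.

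◇ **Stationarity for Smooth Functions:** Theorem 1 of Toghani et al. (2022) bounds the squared gradient norm by $\mathcal O((nT)^{-1/2})$ when $\Gamma=1$, and they leave larger $\Gamma$ open. For $\varepsilon>0$ and $\Gamma\ge4$, the next result rules out such a bound.

**Corollary 1.** *Let $\mu,\rho>0$, $0\le\alpha u\mu\le1/4$ and $T\ge\Gamma\ge2$. There is a nonnegative $\mu$-smooth loss on $\mathbb R$, with gradient bounded by $3\mu\rho$ and a $\frac{\mu}{2\rho}$-Lipschitz Hessian, on which every estimator has worst-case error*

$$\mathbb E|\nabla F^{(u)}(\hat z)|^2=\Omega\big(\mu^2\rho^2\Lambda(T)/B\big)$$

*over distributions and schedules satisfying Assumptions 1 and 2.*

◇ **One Round of Look-Ahead:** Assumption 2 forbids dependence on future data. This restriction cannot be removed.

**Theorem 3.** *Let (5) hold. For the loss (6), there are two homogeneous instances in which no agent sleeps twice in a row, and $\tau_i(t)$ depends only on private coins, the past of agent $i$, $\vartheta_i^t$ and $\vartheta_i^{t+1}$. For all $n$ and $T$, every estimator has $\mathbb E|\hat z-z^*|^2\ge G^2/(324\mu^2B^2)$ on one of them.*

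## 5. Worked Example

We run PARS-Push with one agent on the loss (6), under (5). We use its prescribed stepsize $\theta(t)=1/(\hat\mu t)$, where $\hat\mu=\mu(1-\alpha\mu)^{2u}$ for this loss.

**Proposition 1.** *(a) If the signs are uniform and the agent wakes up at the multiples of $\Gamma$, then*

$$\lim_{T\to\infty}T\,\mathbb E|z(T)-z^*|^2\ge\frac{\Gamma G^2}{4\mu^2b}.$$

*(b) For each $\varepsilon\in(0,1]$, there is an instance satisfying Assumptions 1 and 2 with $z^*=\varepsilon G/(16\mu\sqrt B)$ on which $z(T)\to\frac23z^*$ almost surely.*

By (a), the factor $u+1$ cannot be gained through a sharper analysis of PARS-Push. Part (b) lies outside the sampling model of Toghani et al. (2022), so it does not contradict their results.

## 6. Conclusions

This work found the minimax rate of strongly convex multi-step MAML with a small personalization stepsize and bounded sleeps. The sleep bound is a constant factor when wake-ups depend only on past data, and enters the exponent when they depend on present data. It does not ensure consistency when they depend on future data.

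Our algorithm knows $n$, $T$ and $\varepsilon$, and it relays individual gradients. We have not shown that a push-sum method attains (2), nor that Corollary 1 is tight for non-convex losses.

## A. Proof of Lemma 1, Lemma 2, and Theorem 1

Write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$.

**Proof of Lemma 1.** Let $\Phi(\mathbf z):=\mathbf w^{(u)}$, with Jacobian $\mathbf J$. Since $\mathcal Z$ is convex, inner iterates started in $\mathcal Z$ stay there. The matrix $\mathbf J$ is a product of $u$ symmetric factors $\mathbf I-\alpha\nabla^2\tilde f(\mathbf w^{(j)},\mathcal D_j)$, each with spectrum in $[1-\alpha L,1]$. Hence every inner step is 1-Lipschitz, $\|\mathbf J\|\le1$, and

$$\|\Phi(\mathbf y)-\Phi(\mathbf x)\|\ge(1-\alpha L)^u\|\mathbf y-\mathbf x\|.$$

Changing one factor at a time shows that $\mathbf J$ is $\alpha uH$-Lipschitz. So on $\mathcal Z$, the gradient $\nabla\tilde F=\mathbf J^\top\nabla\tilde f(\Phi,\mathcal D_u)$ has norm at most $G$ and Lipschitz constant at most $L+\alpha uGH\le2L$. With $\mathbf g:=\nabla\tilde f(\Phi(\mathbf x),\mathcal D_u)$,

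$$\begin{aligned}\tilde F(\mathbf y)-\tilde F(\mathbf x)&\ge\langle\mathbf g,\Phi(\mathbf y)-\Phi(\mathbf x)\rangle+\tfrac\mu2\|\Phi(\mathbf y)-\Phi(\mathbf x)\|^2\\&\ge\langle\nabla\tilde F(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac12\big(\mu(1-\alpha L)^{2u}-\alpha uGH\big)\|\mathbf y-\mathbf x\|^2.\end{aligned}$$

By (5), $\mu(1-\alpha L)^{2u}-\alpha uGH\ge\mu/2$. These properties pass to the averages $\bar F$ and $F_i^{(u)}$, so $\|\boldsymbol\zeta\|\le2G$. Cyclic shifts preserve the law of $\vartheta$, so $\mathbb E\boldsymbol\zeta=\mathbf 0$.

Now replace one sample. If it lies in $\mathcal D_u$, then $\nabla\tilde F$ changes by at most $2G/b$. If it lies in $\mathcal D_j$ with $j<u$, all later iterates move by at most $2\alpha G/b$. Factor $j$ of $\mathbf J$ then changes by at most $\alpha L/b$, and each later factor by at most $2\alpha^2HG/b$. The total change in $\nabla\tilde F$ is at most

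$$\frac Gb\big(3\alpha L+2\alpha^2uGH\big)\le\frac{4\alpha LG}{b}\le\frac G{ub}.$$

Each sample lies in the evaluation batch for exactly one shift. Therefore $\nabla\bar F$ changes by at most $3G/B$.

Put $\sigma_0:=3G/\sqrt B$. The Efron–Stein inequality gives $\mathbb E\|\boldsymbol\zeta\|^2\le\sigma_0^2/2$. McDiarmid's inequality gives $\mathbb P(\|\boldsymbol\zeta\|-\mathbb E\|\boldsymbol\zeta\|>y)\le e^{-2y^2/\sigma_0^2}$, so the positive part of this deviation has fourth moment at most $\sigma_0^4/2$. Thus $(\mathbb E\|\boldsymbol\zeta\|^4)^{1/4}\le(2^{-1/2}+2^{-1/4})\sigma_0\le\sigma$. ∎

**Proof of Lemma 2.** In both cases of (4), $\omega(s)\ge s/N$. The ages at successive wake-ups add up to the elapsed time. So the credit is spent by the first wake-up at or after round $N$, which occurs by round $N+\Gamma-1$.

For every round, awake or not, let $a_i(t)$ be the minimum of $\omega(s_i(t))$ and the remaining credit. It is $\mathcal F_{t-1}$-measurable, and $\sum_ta_i(t)\tau_i(t)=1$. We drop the indices and let $\sum$ range over all pairs $(i,t)$. The error to be bounded is $\mathbf S:=\frac1n\sum a\tau\boldsymbol\zeta$.

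As in survey sampling (Bethlehem, 1988), the conditional bias is a covariance:

$$\mathbf e:=\mathbb E[\tau\boldsymbol\zeta\mid\mathcal F_{t-1}]=\mathbb E[(\pi-\bar\pi)\boldsymbol\zeta\mid\mathcal F_{t-1}].$$

Condition (3) also implies $\mathbb E[\pi^2\mid\mathcal F_{t-1}]\le2\bar\pi^2$. By Cauchy–Schwarz and Lemma 1,

$$\|\mathbf e\|\le\varepsilon\sigma\min\{\bar\pi,1-\bar\pi\},\qquad\mathbb E[\tau\|\boldsymbol\zeta\|^2\mid\mathcal F_{t-1}]\le\sqrt2\,\sigma^2\bar\pi.\tag{7}$$

Define

$$\mathbf M:=\tfrac1n\sum a(\tau\boldsymbol\zeta-\mathbf e),\qquad M':=\tfrac1n\sum a(\tau-\bar\pi),\qquad U:=\tfrac1n\sum a(1-\tau).$$

By Assumption 2, the terms of $\mathbf M$ are orthogonal in $L^2$, and so are those of $M'$. Since $\mathbb E\sum a^2\bar\pi=\mathbb E\sum a^2\tau\le n\omega(\Gamma)$, we obtain

$$\mathbb E\|\mathbf M\|^2\le\sqrt2\,\sigma^2\omega(\Gamma)/n,\qquad \mathbb E|M'|^2\le\omega(\Gamma)/n.$$

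Moreover, $\frac1n\sum a\bar\pi=1-M'$ and $\frac1n\sum a(1-\bar\pi)=U+M'$. Hence (7) gives $\|\mathbf S\|\le\|\mathbf M\|+\varepsilon\sigma(\min\{1,U\}+|M'|)$, and

$$\|\mathbf S\|_{L^2}\le3\sigma\sqrt{\omega(\Gamma)/n}+\varepsilon\sigma\|\min\{1,U\}\|_{L^2}.\tag{8}$$

*Case $R<2$.* Either $1+\varepsilon^2nN\le3^{\Gamma+1}$ or $N\le2^{\Gamma-1}$. In both cases $\varepsilon^2\le9\Lambda(N)$. As $\omega(\Gamma)=\Gamma/N$, (8) gives $\mathbb E\|\mathbf S\|^2\le36\sigma^2\Lambda(N)$.

*Case $R\ge2$.* The rounds slept just before a wake-up of age $s$ have total weight at most $\sum_{s'<s}\omega(s')\le\omega(s)/(R-1)$. Wake-ups that leave positive credit spend $\omega(s)$ in full, so their values $\omega(s)$ sum to at most 1. The wake-up that exhausts the credit has $\omega(s)\le\omega(\Gamma)\le1$, and later rounds have weight zero. Thus $U\le2/(R-1)\le4/R$.

By (4), $\omega(\Gamma)/n\le\varepsilon^2/R^2$, so (8) gives $\|\mathbf S\|_{L^2}\le7\varepsilon\sigma/R$. Finally, $\varepsilon^2nN\ge1$ in this case, which implies $\varepsilon^2/R^2\le2\Lambda(N)$. ∎

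**Proof of Theorem 1.** Each gradient reaches all agents within $D\Gamma_s$ rounds. All agents therefore hold $\mathbf z^K$ by round $N+\Gamma-1+KD\Gamma_s\le T$.

For a $\frac\mu2$-strongly convex, $2L$-smooth function, a projected gradient step of size $\frac1{2L}$ multiplies the squared distance to the minimizer by at most $e^{-\mu/(4L)}$ (Bubeck, 2015, Theorem 3.10). Assumption 3 implies $\operatorname{diam}\mathcal Z\le2G/\mu$. So the minimizer $\hat{\mathbf z}$ of $\hat F$ over $\mathcal Z$ satisfies

$$\|\mathbf z^K-\hat{\mathbf z}\|^2\le\frac{4G^2}{\mu^2BnT}.$$

Strong convexity and the optimality conditions at $\hat{\mathbf z}$ and $\mathbf z^*$ give

$$\tfrac\mu2\|\mathbf z^*-\hat{\mathbf z}\|^2\le\langle\nabla\hat F(\mathbf z^*),\mathbf z^*-\hat{\mathbf z}\rangle\le\langle\nabla\hat F(\mathbf z^*)-\nabla F^{(u)}(\mathbf z^*),\mathbf z^*-\hat{\mathbf z}\rangle.$$

The main bound follows from Lemma 2 at $\mathbf z^*$, because $\Lambda$ is decreasing and $\Lambda(xT)\le x^{-2}\Lambda(T)$ for $x\in(0,1]$.

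*(a)* Use $R:=(\varepsilon^2nN)^{1/(\Gamma+1)}$. If $R<2$, the first case of Lemma 2 applies with $\Lambda_0$.

If $R\ge2$, discard the credit. Agent $i$ uses $a_i(t)=\omega(s_i(t))$ through its first wake-up at or after round $N$, and zero afterwards. The agents share their total weights along with their first gradients, and divide $\hat F$ by $W:=\frac1n\sum a\tau\ge1$. As before, $U\le W/(R-1)\le2W/R\le W$. Since all $F_i^{(u)}$ coincide, the gradient error is $\mathbf S/W$, and

$$\|\mathbf S\|/W\le(\|\mathbf M\|+\varepsilon\sigma|M'|)/W+2\varepsilon\sigma/R.$$

The sum $V_t:=\frac1n\sum_{t'\le t}\sum_ia_i(t')$ is $\mathcal F_{t-1}$-measurable and at most $W+U\le2W$. Let $\mathbf M^{(j)}$ retain the terms of $\mathbf M$ with $V_t\le2^{j+2}$. Then $\mathbb E\|\mathbf M^{(j)}\|^2\le2^{j+2}\sigma^2\omega(\Gamma)/n$, and $\mathbf M=\mathbf M^{(j)}$ whenever $2^j\le W<2^{j+1}$. Consequently,

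$$\mathbb E\frac{\|\mathbf M\|^2}{W^2}\le\sum_{j\ge0}4^{-j}2^{j+2}\,\frac{\sigma^2\omega(\Gamma)}n=\frac{8\varepsilon^2\sigma^2}{R^2}.$$

The same argument gives $\mathbb E|M'/W|^2\le8\varepsilon^2/R^2$. So $\mathbb E\|\mathbf S/W\|^2\le64\varepsilon^2\sigma^2/R^2\le128\sigma^2\Lambda_0(N)$, and we conclude as above.

*(b)* Lemma 2 uses (3) only through (7). We always have $\mathbf e=\mathbb E[\tau\boldsymbol\zeta\mid\mathcal F_{t-1}]=-\mathbb E[(1-\tau)\boldsymbol\zeta\mid\mathcal F_{t-1}]$ and $\|\boldsymbol\zeta\|\le2G$. Hence (7) holds with $\varepsilon=1$ and $2G$ in place of $\sigma$.

*(c)* Use $K$ epochs of $N+\Gamma-1+D\Gamma_s$ rounds, now with $N:=\lfloor T/(2K)\rfloor\ge T/(4K)$. They fit within $T$ rounds. In epoch $k$, each agent resets its credit and age counter, accumulates only the vector $\mathbf g_i^k=\sum_ta\tau\nabla\bar F(\mathbf z^k,\vartheta_i^t)$, and then shares it.

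Lemma 2 applies conditionally on the start of the epoch. Since projection is nonexpansive,

$$\|\mathbf z^{k+1}-\mathbf z^*\|_{L^2}\le e^{-\mu/(8L)}\|\mathbf z^k-\mathbf z^*\|_{L^2}+\frac{\sigma\sqrt{98\Lambda(N)}}{2L}.$$

Summing this recursion proves the claim. ∎

## B. Proof of Lemma 3, Theorem 2, and Corollary 1

Consider the loss (6). Put $\lambda:=1-\alpha\mu$ and $m_i:=\mathbb E_{p_i}\xi$, and let $\bar\xi_j$ be the mean of $\mathcal D_j$. Then

$$w^{(u)}=\lambda^uz+\rho(1-\lambda)\sum_{j<u}\lambda^{u-1-j}\bar\xi_j.\tag{9}$$

It follows that $F_i^{(u)}(z)=\frac\mu2\lambda^{2u}(z-\rho m_i)^2+\text{const}$, and $z^*=\frac\rho n\sum_im_i$.

**Proof of Lemma 3.** Since $\delta\le1/4$, we have $\mathrm{KL}(P_+\|P_-)=B\delta\ln\frac{1+\delta}{1-\delta}\le3B\delta^2=3h^2/16$. Also,

$$\operatorname{Var}_{P_+}(P_-/P_+)=\Big(1+\frac{4\delta^2}{1-\delta^2}\Big)^B-1\le e^{4h^2/15}-1\le\frac{h^2}3.$$

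By Cauchy–Schwarz, $v:=\mathrm{TV}(P_+,P_-)\le h/(2\sqrt3)$.

We use rejection sampling, as in Dwivedi et al. (2019) and Ma et al. (2024), with the symmetric target $\nu:=\min\{P_+,P_-\}/(1-v)$. Then

$$\pi_+=\frac{1-r}{1-v}\min\{1,P_-/P_+\}\in[0,1],$$

because $v\le h\le r$. Its mean is $1-r$. Truncation does not increase variance, so its standard deviation is at most $\frac{(1-r)h}{\sqrt3(1-v)}\le(1-r)h\le\varepsilon r(1-r)$. The case of $\pi_-$ is symmetric. ∎

**Proof of Theorem 2.** We use the methods of two hypotheses and two priors (Tsybakov, 2009). Suppose two instances have $z^*=\pm\rho\delta$, and their joint transcript laws are at total variation distance $\Delta$. Since $(\hat z-\rho\delta)^2+(\hat z+\rho\delta)^2\ge2\rho^2\delta^2$, one of them has

$$\mathbb E|\hat z-z^*|^2\ge\rho^2\delta^2(1-\Delta).\tag{10}$$

If their divergence is at most $3/16$, Pinsker's inequality gives $\Delta\le1/3$. The error is then at least $G^2h^2/(96\mu^2B)$.

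*First term.* Let all agents have law $P_+$, or all have law $P_-$, with $h^2=\Gamma/(nT)$. Let them wake up exactly at the multiples of $\Gamma$. At most $nT/\Gamma$ tuples are seen, so the divergence is at most $3/16$.

For the other two terms we may assume $\varepsilon>0$. The *plain rule* masks every unforced round at rate $r$. Under it, the law of the wake-up pattern does not depend on the sign. Given the pattern, the observed tuples are independent, with law $P_\pm$ in forced rounds and law $\nu$ otherwise. A round is forced only after $\Gamma-1$ consecutive sleeps, so with probability at most $r^{\Gamma-1}$.

*Second term.* Take $r:=(1+\varepsilon^2nT)^{-1/(\Gamma+1)}$ and $h:=\varepsilon r$. Let all agents have the same sign and follow the plain rule independently. Only forced rounds contribute to the divergence, which is at most

$$nTr^{\Gamma-1}\cdot\frac{3h^2}{16}=\frac3{16}\,\varepsilon^2nTr^{\Gamma+1}\le\frac3{16}.$$

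*Third term.* Take $r:=(2T)^{-1/(\Gamma-1)}$ and $h:=\varepsilon r$. Let $Q_\pm$ be the law of one transcript under the plain rule, and let $A$ be the event that some round $t\le T$ is forced. Its probability $\beta$ does not depend on the sign, and $0<\beta\le Tr^{\Gamma-1}=1/2$.

We claim that $Q'_\pm:=Q_\pm(\cdot\mid A)$ is also produced by an admissible rule. In an unforced round $t\le T$, the *lazy rule* masks at rate

$$r_t:=Q_\pm\big(\tau(t)=0\mid\tau(1),\dots,\tau(t-1),A\big).$$

By the chain rule, its pattern has the plain law conditioned on $A$. Given the pattern, its data have the same law as under the plain rule. By Lemma 3, it remains to check that $r_t\ge r$.

Generate the plain pattern from independent coins with heads probability $r$, sleeping exactly when the coin shows heads and the round is unforced. Then $A$ is the event that the first $T-1$ coins contain $\Gamma-1$ consecutive heads. If a forced round has already occurred, then $r_t=r$. Otherwise the pattern so far specifies exactly the first $t-1$ coins. Turning coin $t$ to heads cannot destroy $A$, so Bayes' rule gives $r_t\ge r$. This proves the claim.

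Outside $A$, all observed data have law $\nu$. Hence $Q_\pm=(1-\beta)Q_0+\beta Q'_\pm$ for a common law $Q_0$, and

$$Q_++\beta Q'_-=Q_-+\beta Q'_+.\tag{11}$$

Define two priors on instances. Under the first, each agent independently has sign $+$ and the plain rule with probability $1/(1+\beta)$. Otherwise it has sign $-$ and the lazy rule. The second prior exchanges the signs.

By (11), the $n$ transcripts have exactly the same law under both priors, for every $n$. So $\mathbb E\hat z$ is the same under both (if it does not exist, the error is infinite). However,

$$\mathbb Ez^*=\pm\rho\delta\,\frac{1-\beta}{1+\beta}.$$

Under one of the priors, therefore, $|\mathbb E(\hat z-z^*)|\ge\rho\delta/3$. By Jensen's inequality, some instance in its support has error at least

$$\frac{\rho^2\delta^2}9=\frac{G^2h^2}{576\mu^2B}\ge\frac{G^2}{2304\mu^2B}\cdot\frac{\varepsilon^2}{T^{2/(\Gamma-1)}}.$$

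The three bounds combine because $96+96+2304\le2500$. The first two use only homogeneous instances. ∎

**Proof of Corollary 1.** Take $\ell(z,\xi)=\phi(z-\rho\xi)$, where $\phi$ is even and $\phi(0)=0$. Let $\phi''$ equal $\mu$ on $[0,2\rho]$, decrease linearly to zero on $[2\rho,4\rho]$, and vanish afterwards. This loss has the stated constants and agrees with (6) on $\mathcal Z$. There, $\nabla F^{(u)}(z)=\mu\lambda^{2u}(z-z^*)$ with $\lambda^u\ge3/4$.

The instances in Theorem 2 have $|m_i|\le1/4$. For $z>\rho$, monotonicity of the inner steps and (9) at $\rho$ give $w^{(u)}\ge(2\lambda^u-1)\rho\ge\rho/2$. By convexity, the population loss has derivative at least $\mu\rho/4$ at such points. The inner Jacobian is at least $3/4$, so $\nabla F^{(u)}(z)\ge3\mu\rho/16$.

The case $z<-\rho$ is symmetric, and $|\Pi_{\mathcal Z}(z)-z^*|\le5\rho/4$. Thus $|\nabla F^{(u)}(z)|\ge\frac\mu7|\Pi_{\mathcal Z}(z)-z^*|$ for all $z\in\mathbb R$. Apply Theorem 2, with $G=2\mu\rho$, $L=\mu$ and $H=0$, to the estimator $\Pi_{\mathcal Z}(\hat z)$. ∎

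## C. Proof of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Let $P$ be the law of $B$ independent signs, all with mean $+\delta$ or all with mean $-\delta$, where now $\delta:=1/(9B)$. Let $\nu$ be uniform on $\{\pm1\}^B$. Then $|P/\nu-1|\le1/8$.

All agents independently follow a rule that maintains this invariant. Given the transcript through round $t-1$, the tuple $\vartheta^t$ has a law $\psi$, and later tuples are independent of it and i.i.d. with law $P$. After a sleep, $\psi=\nu$. Otherwise, $|\psi/\nu-1|\le1/4$. Initially $\psi=P$.

After a sleep, the agent wakes up. It sees data with law $\nu$, and the next $\psi$ is $P$.

In any other round, put $q(x):=1-\frac34\nu(x)/\psi(x)\in[0,\frac25]$. The agent sleeps with probability

$$q(\vartheta^t)\,\frac{\nu(\vartheta^{t+1})}{P(\vartheta^{t+1})}\le\frac25\cdot\frac87<1.$$

Given the transcript, we then have

$$\begin{aligned}\mathbb P(\text{sleep},\ \vartheta^{t+1}=y)&=\sum_x\psi(x)q(x)\nu(y)=\tfrac14\nu(y),\\\mathbb P(\text{wake},\ \vartheta^t=x,\ \vartheta^{t+1}=y)&=\psi(x)\big(P(y)-q(x)\nu(y)\big)=\tfrac34\nu(x)\psi_x(y),\end{aligned}$$

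where $\psi_x:=(P-q(x)\nu)/(1-q(x))$. Since $|\psi_x/\nu-1|=|P/\nu-1|/(1-q(x))\le5/24$, the invariant is preserved.

For either sign, the agent thus sleeps with probability $1/4$ after each wake-up, never sleeps twice in a row, and sees independent uniform data. The two transcript laws coincide, and (10) with $\Delta=0$ gives the bound. ∎

**Proof of Proposition 1.** By (9), $\nabla\tilde F(z,\vartheta)=\hat\mu(z-Y)$, where

$$Y:=\rho\lambda^{-u}\Big(\bar\xi_u-(1-\lambda)\sum_{j<u}\lambda^{u-1-j}\bar\xi_j\Big).$$

This is linear in the data, with coefficients that sum to $\rho$.

Let $t_k$ be the $k$-th wake-up time and $s_k:=t_k-t_{k-1}$. With one agent, PARS-Push reduces to

$$z_k=(1-\gamma_k)z_{k-1}+\gamma_kY_k,\qquad\gamma_k=\sum_{t_{k-1}<t\le t_k}\frac1t=\frac{s_k}{t_k}+\mathcal O(k^{-2}).$$

The $Y_k$ and $\gamma_k$ are bounded, and $\gamma_k\le1$ for $k>\Gamma$, so the iterates are uniformly bounded. Multiplying by $t_k$ gives $t_kz_k=t_{k-1}z_{k-1}+s_kY_k+\mathcal O(1/k)$. Therefore

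$$z_k=\frac{\sum_{j\le k}s_jY_j}{\sum_{j\le k}s_j}+\mathcal O\Big(\frac{\ln k}k\Big),$$

with a deterministic constant in the remainder.

*(a)* Here $s_j=\Gamma$, $z^*=0$ and $\mathbb EY=0$. The limit equals $\Gamma\operatorname{Var}Y\ge\Gamma\rho^2/b$.

*(b)* Use $P_+$ from Lemma 3 with $h=\varepsilon/2$, so that $z^*=\rho\delta=\varepsilon G/(16\mu\sqrt B)$. Mask at rate $1/2$ at age 1, and always wake up at age 2. The pairs $(s_j,Y_j)$ are i.i.d. When $s_j=1$, the data have the symmetric law $\nu$, and $Y_j$ has mean zero. When $s_j=2$, it has mean $z^*$. Thus $\mathbb E[s_jY_j]=z^*$ and $\mathbb Es_j=3/2$, and the strong law of large numbers gives $z_k\to\frac23z^*$. ∎
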